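# A Short Dual Analysis of Greedy Single-Sink Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the single-sink $k$-connectivity problem we are given an undirected graph with non-negative edge costs, a root $r$ and $h$ terminals. We seek a cheapest subgraph in which every terminal has $k$ internally vertex-disjoint paths to $r$. Chekuri and Korula [2] proved that a reverse greedy algorithm pays at most $O(k^{O(k)}\log h)$ times the optimum of the natural linear relaxation. We give a short, self-contained proof of their theorem, with the factor $(4k-2)(1+\ln h)$ against the same relaxation. A ratio of $O(k\log h)$ against the integral optimum was known through spider decompositions [4, 3]. Our proof needs no decomposition of an optimal solution. Its main step is an explicit formula that turns overlapping min-cost flow duals into disjoint balls.

## 1 Introduction

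Let $G=(V,E)$ be an undirected graph with edge costs $c_e\ge 0$, a root $r$, and a set $T\subseteq V\setminus\{r\}$ of $h\ge1$ terminals. Given an integer $k\ge1$, call a subgraph *feasible* for $T$ if it contains $k$ internally vertex-disjoint paths from each terminal to $r$. We assume throughout that $G$ itself is feasible. The problem SS-$k$-CONNECTIVITY asks for a feasible subgraph of least cost.

**Motivation:** The algorithm REVERSE-GREEDY of Chekuri and Korula [2] repeatedly removes the terminal that is cheapest to attach, by $k$ disjoint paths, to the remaining terminals and the root. All the difficulty lies in bounding these *augmentation costs*. The analysis in [2] grows a ball around each terminal from the dual of a min-cost flow problem. It controls the overlap of the balls by a lemma on intersecting path systems, which loses a factor exponential in $k$.

Chuzhoy and Khanna [4] obtained the ratio $O(k\log h)$ by decomposing an optimal integral solution into spiders. The simplest analysis we know of is the later version of this argument by Chekuri and Korula [3]. It proves a deletion-contraction lemma for element-connectivity and deduces the spider decomposition from it. A further argument is then needed to make the paths of each terminal end at distinct terminals.

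**Results and Technical Contributions:** Let OPT be the optimum of the linear relaxation in Section 2. We prove the following.

- The augmentation costs of all the terminals sum to at most $(4k-2)\,\mathrm{OPT}$.
- REVERSE-GREEDY returns a feasible subgraph of cost at most $(4k-2)(1+\ln h)\,\mathrm{OPT}$.

These bounds imply the main theorem of [2] and its key lemma (Theorem 3 and Lemma 2 there). Section 3 records the standard consequence for rent-or-buy with unit demands. We do not treat the buy-at-bulk results of [2].

We keep the idea of [2] that flow duals define balls, but we never estimate how much the balls overlap. We view each ball as a function on the vertices and subtract from it the largest competing function. This makes the supports disjoint, and a few inequalities, each about a single vertex, edge or path, show that only a factor of 2 is lost. The subtraction requires that no ball reach another's center, which we arrange by coloring the terminals with $2k-1$ colors. The only outside facts used are Menger's theorem, LP duality and the integrality of min-cost flows.

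Several other works are relevant. The first non-trivial approximation for $k\ge3$ is due to Chakraborty, Chuzhoy and Khanna [1]. For different algorithms, Nutov gave a primal-dual analysis [8] and later the ratio $O(k\log k)$ [9]. Chuzhoy and Khanna [5] gave a brief $O(k^2\log h)$ argument, also for a different algorithm, which relies on the iterated rounding theorem for element-connectivity.

Two of our ingredients have precedents. Coloring a sparse conflict graph so that each class can be uncrossed is a device used by Nutov [9]. Our subtraction is an analogue, for many functions at once, of the classical replacement of sets $X,Y$ by $X\setminus Y$ and $Y\setminus X$. Its output has the form of the subtree-valued potentials that Hirai and Ikeda [7] compute by a descent algorithm for terminal backup, and Lemma 5 below is close in content to their multiflow results. Our contribution is the closed formula (1) and the direct analysis it allows.

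## 2 Connectivity

Subdivide every edge at $r$, sharing its cost between the two halves. This changes none of the costs considered below, and now no terminal is adjacent to $r$. Hence paths from a terminal $t$ that share no vertex besides $t$ and $r$ also share no edge.

Let $T'\subseteq T$ and $t\in T\setminus T'$. An *augmentation* for $t$ with respect to $T'$ is a set of $k$ paths from $t$ to $T'\cup\{r\}$ such that no vertex other than $t$ and $r$ lies on two of them. We may assume that each path stops at the first vertex of $T'\cup\{r\}$ that it meets, since truncation does not increase cost. Augmentations exist because $G$ is feasible, and a cheapest one is found by a min-cost flow computation. We write $Cost(t)$ for the least cost of an augmentation for $t$ with respect to $T\setminus\{t\}$.

**PROPOSITION 1.** *If $H$ is feasible for $T'$ and $F$ is an augmentation for $t$ with respect to $T'$, then $H\cup F$ is feasible for $T'\cup\{t\}$.*

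**PROOF.** Delete at most $k-1$ vertices other than $t$ and $r$. Some path of $F$ survives, including its last vertex. That vertex is either $r$ or a terminal of $T'$, and in the latter case one of its $k$ paths to $r$ in $H$ survives. So $t$ still reaches $r$, and Menger's theorem applies. ∎

The following polynomial-time algorithm therefore returns a feasible subgraph.

> REVERSE-GREEDY$(T)$:
> 1. If $T$ is empty, return the empty subgraph.
> 2. Choose $t\in T$ minimizing $Cost(t)$, and an augmentation $F$ of that cost.
> 3. Return the union of $F$ and REVERSE-GREEDY$(T\setminus\{t\})$.

We compare it with the relaxation used in [2]. Let $\mathcal P_t$ be the family of all sets $\vec P$ of $k$ internally disjoint paths from $t$ to $r$. Then $\mathrm{OPT}=\mathrm{OPT}(T)$ is the value of

$$
\min \sum_{e} c_ex_e\quad\text{subject to}\quad
\sum_{\vec P\in\mathcal P_t} f_{\vec P}=1,\qquad
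\sum_{\vec P\in\mathcal P_t:\ e\in\vec P} f_{\vec P}\le x_e\qquad(t\in T,\ e\in E),
$$

with $x,f\ge0$. Writing $\ge 1$ in the first constraint, as in [2], gives the same value. Every feasible subgraph costs at least OPT, and removing terminals cannot increase OPT.

**LEMMA 2.** $\displaystyle\sum_{t\in T}Cost(t)\le(4k-2)\,\mathrm{OPT}$.

**THEOREM 3.** *On every feasible instance of* SS-$k$-CONNECTIVITY *with $h\ge 1$ terminals,* REVERSE-GREEDY *returns a feasible subgraph of cost at most $(4k-2)(1+\ln h)\,\mathrm{OPT}$.*

**PROOF.** When $i$ terminals remain, Lemma 2 applied to those terminals shows that the chosen augmentation costs at most $(4k-2)\,\mathrm{OPT}/i$. Sum over $i=1,\dots,h$. ∎

### 2.1 Overview of the Analysis

Write $y^+=\max\{y,0\}$. When $k=1$, describe the ball of $t$ by the cone $a_t(v)=(Cost(t)-\mathrm{dist}(t,v))^+$. It has height $Cost(t)$ at $t$, has slope at most 1, and vanishes at the root and the other terminals. Replace it by $(a_t-\max_{s\ne t}a_s)^+$. The new functions have the same heights, slope at most 2, and disjoint supports. Every path from $t$ to $r$ must descend the full height of $t$'s function, and this gives $\sum_t Cost(t)\le2\,\mathrm{OPT}$.

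For larger $k$, a cone may also drop *at* a vertex $v$, from a value $b_t(v)$ on arrival to a value $a_t(v)$ on departure. Then $Cost(t)$ is $k$ times the height, minus the sum of these drops (Lemma 4). The same subtraction works because it does not increase the total drop at any vertex (Lemma 5).

### 2.2 The Ball of a Terminal

**LEMMA 4.** *For each $t\in T$ there are functions $0\le a_t\le b_t$ on $V$ such that*

1. *$a_t(u)-b_t(v)\le c_{uv}$ for every edge $uv$, taken in either direction;*
2. *$b_t(r)=0$, and $b_t(s)>0$ for at most $k-1$ terminals $s\ne t$;*
3. *$Cost(t)=k\,a_t(t)-\sum_{v}\big(b_t(v)-a_t(v)\big)$.*

**PROOF.** Let $\mathcal Q$ be the set of paths from $t$ to $U=(T\setminus\{t\})\cup\{r\}$ that meet $U$ only in their last vertex. Consider the program

$$
\min\sum_{Q\in\mathcal Q}c(Q)g_Q\quad\text{subject to}\quad \sum_Q g_Q=k,\qquad \sum_{Q\ni v}g_Q\le1\ \ (v\ne t,r),\qquad g\ge0 .
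$$

This is a min-cost flow problem with unit vertex capacities. Its integral solutions are the augmentations, so its value is $Cost(t)$. By duality there are a number $R$ and vertex tolls $z\ge0$, with $z(t)=z(r)=0$, such that

$$
Cost(t)=kR-\sum_v z(v)\qquad\text{and}\qquad c(Q)+z(Q)\ge R\quad(Q\in\mathcal Q).
$$

Here $z(Q)$ is the total toll on $Q$, including its last vertex.

We may assume that at most $k-1$ terminals have positive toll. Otherwise let $\theta$ be the $k$th largest toll of a terminal, and replace $R$ by $R-\theta$ and each terminal toll $z(s)$ by $(z(s)-\theta)^+$. The dual solution stays feasible, since each $Q$ contains at most one terminal besides $t$. It stays optimal, since the total toll falls by at least $k\theta$. Note that $R\ge0$, because $kR=Cost(t)+\sum_v z(v)$.

Let $d(v)$ be the minimum of $c(P)+z(P)$ over all paths $P$ from $t$ to $v$ in $G$, or $\infty$ if there is none. Set

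$$
a_t(v)=(R-d(v))^+,\qquad b_t(v)=a_t(v)+z(v).
$$

Property 1 follows from $d(v)\le d(u)+c_{uv}+z(v)$. Every path from $t$ to $U$ begins with a member of $\mathcal Q$, so $d\ge R$ on $U$. Thus $b_t=z$ on $U$, which gives property 2. Property 3 holds because $a_t(t)=R$. ∎

### 2.3 Packing the Balls

Fix these functions. Two distinct terminals $s,t$ *conflict* if $b_s(t)>0$ or $b_t(s)>0$.

**LEMMA 5.** *If no two terminals of $I\subseteq T$ conflict, then $\sum_{t\in I}Cost(t)\le2\,\mathrm{OPT}$.*

**PROOF.** Assume that $I$ is non-empty. Let $a_r$ and $b_r$ be identically zero, and let the indices $s,t,p,q$ range over $I\cup\{r\}$. Define

$$
A_t(v)=\Big(a_t(v)-\max_{s\ne t}b_s(v)\Big)^+,\qquad
B_t(v)=\Big(b_t(v)-\max_{s\ne t}a_s(v)\Big)^+. \tag{1}
$$

Then $0\le A_t\le B_t\le b_t$. In particular $B_t(r)=0$, and $A_r$ and $B_r$ vanish. Since there are no conflicts, $A_t(t)=a_t(t)$.

Say that $t$ *owns* $v$ if $A_t(v)>0$. In that case

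$$
0<A_t(v)\le a_t(v)-b_s(v)\qquad\text{for all } s\ne t. \tag{2}
$$

This forces $a_t(v)>a_s(v)$, so a vertex has at most one owner. Put

$$
\alpha_t=kA_t(t)-\sum_v\big(B_t(v)-A_t(v)\big),\qquad
\beta^t_{uv}=\max\{0,\ A_t(u)-B_t(v),\ A_t(v)-B_t(u)\}.
$$

The lemma follows from the chain

$$
\sum_{t\in I}Cost(t)\ \le\ \sum_{t\in I}\alpha_t\ \le\ \sum_{t\in I}\sum_e\beta^t_ex_e\ \le\ 2\sum_e c_ex_e ,
$$

where $(x,f)$ is an optimal fractional solution. We prove the three inequalities in order.

*Vertices.* By property 3 and $A_t(t)=a_t(t)$, it is enough to show that $\sum_t(B_t-A_t)\le\sum_t(b_t-a_t)$ at each vertex. Fix a vertex and omit it from the notation. Choose $p$ maximizing $a_p$, and then $q\ne p$ maximizing $b_q$. Since $b_p\ge a_p\ge a_q$, formula (1) gives

$$
B_p\le b_p-a_q,\qquad B_q-A_p=(b_q-a_p)^+-(a_p-b_q)^+=b_q-a_p .
$$

So $p$ and $q$ together contribute at most $(b_p-a_p)+(b_q-a_q)$. Every other $t$ contributes at most $B_t=(b_t-a_p)^+\le b_t-a_t$.

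*Paths.* Let $t\in I$, and let $t=v_0,v_1,\dots,v_m=r$ be a path. Since $B_t(r)=0$,

$$
A_t(t)=\sum_{i=1}^{m}\big(A_t(v_{i-1})-B_t(v_i)\big)+\sum_{i=1}^{m-1}\big(B_t(v_i)-A_t(v_i)\big).
$$

Add this identity over the $k$ paths of any $\vec P\in\mathcal P_t$. No edge or internal vertex occurs twice, and $B_t-A_t\ge0$ everywhere, so $\alpha_t\le\sum_{e\in\vec P}\beta^t_e$. Averaging with the weights $f_{\vec P}$ gives $\alpha_t\le\sum_e\beta^t_ex_e$.

*Edges.* We show that $\sum_t\beta^t_e\le2c_e$ for each edge $e=uv$. For any $s,t$, two applications of property 1 (which also holds for $a_r,b_r$) give

$$
\big(a_t(u)-b_s(u)\big)+\big(a_s(v)-b_t(v)\big)\le2c_e. \tag{3}
$$

Only an owner of $u$ or $v$ can have $\beta^t_e>0$, so at most two terms of the sum are positive.

- If two are positive, they belong to the owner $t$ of $u$ and the owner $s\ne t$ of $v$. Then $\beta^t_e+\beta^s_e\le A_t(u)+A_s(v)$, which is at most $2c_e$ by (2) and (3).
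- If just one is positive, say $\beta^t_e=A_t(u)-B_t(v)$, then $t$ owns $u$. Choose $s\ne t$ maximizing $a_s(v)$. By (1), $-B_t(v)\le a_s(v)-b_t(v)$, so $\beta^t_e\le2c_e$ by (2) and (3). ∎

**PROOF OF LEMMA 2.** By property 2, any $m\ge1$ terminals contain at most $(k-1)m$ conflicting pairs. So one of them conflicts with at most $2k-2$ of the others. Removing it, coloring the rest inductively, and putting it back shows that $T$ can be split into $2k-1$ classes without conflicts. Apply Lemma 5 to each class. ∎

The factor in Lemma 2 must grow linearly with $k$. For $k\ge2$, take the complete graph on $k-1$ terminals, the root, and one more vertex $u$. Let $ur$ cost 1 and all other edges cost 0, so that $\mathrm{OPT}=1$. An augmentation for $t$ uses all $k$ edges at $t$. Its path through $u$ finds every other terminal occupied and must use $ur$. Hence $\sum_tCost(t)=k-1$.

## 3 Rent-or-Buy

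In SS-$k$-RENT-OR-BUY with unit demands we are also given $M\ge1$, and each terminal $t$ must select a member of $\mathcal P_t$. An edge used by $n_e$ terminals costs $c_e\min\{M,n_e\}$. The following algorithm is the one in [2], adapted there from Gupta, Kumar, Pál and Roughgarden [6].

> RENT-OR-BUY-SAMPLE:
> 1. Form $S\subseteq T$ by keeping terminals independently, each with probability $1/M$.
> 2. Buy the subgraph REVERSE-GREEDY$(S)$, at $M$ times its cost.
> 3. For each $t\in T\setminus S$, rent a cheapest augmentation with respect to $S$, at its cost.

By Proposition 1, each terminal can be routed on the bought edges and its own rented edges. This routing costs no more than the algorithm pays. Lemma 2 now combines with the usual sampling argument [6].

**THEOREM 6.** *For unit demands and $M\ge1$, the expected cost of* RENT-OR-BUY-SAMPLE *is at most $(4k-2)(2+\ln h)$ times the cost $C^*$ of an optimal routing.*

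**PROOF.** Let $n_e$ refer to an optimal routing. The paths it assigns to the terminals of $S$ form a feasible subgraph for $S$, which contains $e$ with probability at most $\min\{1,n_e/M\}$. Hence $M\cdot\mathbb E[\mathrm{OPT}(S)]\le C^*$. By Theorem 3, the expected cost of step 2 is at most $(4k-2)(1+\ln h)\,C^*$.

For $t\in T$, let $X_t$ be the least cost of an augmentation for $t$ with respect to $S\setminus\{t\}$. This variable is independent of the event $t\in S$. Applying Lemma 2 to $S$, we bound the expected cost of step 3 by

$$
\mathbb E\Big[\sum_{t\in T\setminus S}X_t\Big]=(M-1)\,\mathbb E\Big[\sum_{t\in S}X_t\Big]\le(4k-2)\,M\,\mathbb E[\mathrm{OPT}(S)]\le(4k-2)\,C^* .
$$

Adding the two bounds completes the proof. ∎
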